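# Sharp Thresholds for Premature Stopping of Conservative Information-Based Selection Criteria in Gaussian Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Forward selection based on Conditional Infomax Feature Extraction (CIFE), halted when no score is positive, may stop while informative predictors remain. We ask how early this can happen, and whether further terms of the Möbius expansion of Conditional Mutual Information (CMI) help. We answer both questions for population values of the criteria in gaussian Generative Tree Models with a balanced binary response. CIFE finds the Markov blanket whenever the squared Mahalanobis distance between the classes is at most 4, and this constant is sharp. For the truncation of odd order $r$ the threshold is asymptotic to $\pi^2e/(2r)$, so long truncations have a worse worst case than CIFE. We then allow arbitrary weights, depending on the step and on the order of the term, provided that the criterion is conservative: it never gives a positive score to a variable with zero CMI. The best threshold is then asymptotic to $2\sqrt2\log r$. Hence order $\delta^{-2\sqrt2+o(1)}$ is necessary and sufficient for such a criterion to lose at most $\delta$ nats in every model of the class. We also find the asymptotics of the best threshold uniformly in a bound on the number of active predictors.

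**Keywords:** conditional mutual information; CIFE; Möbius expansion; generative tree model; Markov blanket; stopping rule; weighted polynomial approximation

## 1. Introduction

This paper concerns the moment at which greedy selection based on an approximation of CMI stops. Łazęcka and Mielniczuk [1] calculated two such approximations, CIFE [2] and Joint Mutual Information (JMI) [3], in a gaussian Generative Tree Model (GTM). They found that JMI gives a positive score to a redundant variable. They also found that the CIFE score of an active variable can become negative, so that a procedure which accepts only positive scores may miss most of the Markov blanket. CIFE consists of the first two terms of the Möbius expansion of CMI. It is therefore natural to ask how much signal it is guaranteed to collect before it stops, and how this amount changes when more terms are used.

We consider gaussian trees of any shape with a balanced binary root, and measure the signal by the squared Mahalanobis distance $\Delta^2$ between the classes. We study weighted truncations of the expansion which never give a positive score to a conditionally irrelevant variable, and call them conservative. Such a criterion turns out to follow the CMI ordering until it stops, so its worst-case loss of information is determined by one threshold for $\Delta^2$. This threshold equals 4 for CIFE. For unweighted truncations of odd order $r$ it tends to zero like $\pi^2e/(2r)$. Our main result is that under optimal weights it grows like $2\sqrt2\log r$. If at most $k+1$ predictors are active, the same theorem describes the passage from this rate, through $4r^2/k$, to a rate linear in $k$.

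Criteria with higher-order terms were proposed in References [4,5]. Underestimation by the two-term truncation was reported experimentally in Reference [6], and unboundedness of CIFE is discussed in Reference [7]. I know of no earlier sharp stopping threshold, even for CIFE. The variational criterion of Gao et al. [8] orders variables correctly in trees, but it is not a linear combination of low-order informations, and our impossibility results do not concern it.

The reduction of weighted inclusion–exclusion to a polynomial problem, and the scale $r\approx\sqrt k$, are due to Linial and Nisan [9]. The error exponent of order $r^2/k$ for general events is known from References [10,11]. The constant $2\sqrt2$, and the existence of a regime independent of $k$, come from the mutual information of the gaussian mixture. It leads to approximation with the weight $e^{-|x|}$, for which logarithmic rates are classical [12,13].

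Section 2 defines the criteria. Section 3 collects facts about gaussian mixtures and polynomials. The thresholds are derived in Section 4, and Section 5 discusses their scope.

## 2. Preliminaries

Logarithms are natural, $Y\sim\mathrm{Bern}(1/2)$, and $(X_v)_{v\in V}$ is a finite family of predictors. All informations are population values. Positive constants $c,C$ may change from line to line and may depend on fixed auxiliary parameters such as $\varepsilon$ and $\eta$.

### 2.1. Möbius Expansion and Its Weighted Truncations

For nonempty $T\subseteq V$, the interaction information of $Y$ and the variables $X_v$, $v\in T$, is
$$II_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}I(X_U,Y).$$
For $j\notin S$ we have the Möbius expansion $I(X_j,Y|X_S)=\sum_{T\subseteq S}II_{T\cup\{j\}}$. A *criterion of order $r$* is a score
$$J(j|S)=\sum_{T\subseteq S,\ |T|\le r}w_{|S|,|T|}\,II_{T\cup\{j\}},\qquad w_{l,0}=1,\tag{1}$$
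with real weights which do not depend on the distribution. We encode the weights used for $|S|=l$ by the polynomial
$$q_l(n)=\sum_{m=0}^r(-1)^mw_{l,m}\binom nm .$$
Every real polynomial of degree at most $r$ with value 1 at zero arises in this way. CIFE and JMI have order 1, with $q_l(n)=1-n$ and $q_l(n)=1-n/l$, respectively.

### 2.2. Selection with a Stopping Rule

We use the rule discussed in Section 4.4 of Reference [1]. Starting from $S=\emptyset$, a maximizer of $J(\cdot|S)$ is added as long as its score is positive. Ties go to the smallest index. Given a budget $k\in\{1,2,\dots,\infty\}$, only sets with $|S|\le k$ are extended, so at most $k+1$ variables are chosen. The output is denoted by $\hat S$.

## 3. Auxiliary Results: Gaussian Mixtures and Polynomials

### 3.1. Mutual Information of a Gaussian Mixture

Let $f(s)=I(\sqrt s\,Y+Z,Y)$, where $Z\sim\mathcal N(0,1)$ is independent of $Y$. Theorem 3 of Reference [1] states that
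$$I(X,Y)=f(\mu^\top\Sigma^{-1}\mu)\quad\text{if }X|Y=y\sim\mathcal N(y\mu,\Sigma).\tag{2}$$
Let $\xi$ have density $1/\cosh(\pi t)$, so that $\mathbb Ee^{iy\xi}=1/\cosh(y/2)$. Put
$$\Lambda=\frac18+\frac{\xi^2}2,\qquad \nu(d\lambda)=\frac{P(\Lambda\in d\lambda)}{8\lambda}.$$
The first lemma is a direct consequence of the identity $f'(s)=\frac12\mathbb E\,\mathrm{Var}(Y|\sqrt sY+Z)$ of Reference [14].

**Lemma 1.** *We have $f(s)=\int(1-e^{-\lambda s})\,\nu(d\lambda)$, and $\nu$ has total mass $\log2$.*

**Proof.** Let $p_0,p_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\sqrt s,1)$. Centering the integral at $\sqrt s/2$ gives
$$f'(s)=\frac14\int\frac{p_0p_1}{p_0+p_1}=\frac{e^{-s/8}}8\,\mathbb E\frac1{\cosh(\sqrt sZ/2)}=\frac18\mathbb Ee^{-s\Lambda}.$$
Now integrate, and use $f(0)=0$ and $f(\infty)=\log 2$. □

For positive $s_1,\dots,s_l$, let $N$ count the successes in $l$ trials which, given $\Lambda$, are independent with success probabilities $1-e^{-\Lambda s_i}$.

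**Lemma 2.** *Let $s\ge1$ and $\kappa=\pi\sqrt{2/s}$.*

*(a) Suppose that $\sum s_i\le s$. Then $P(N=0)\ge cs^{-1/2}e^{-s/8}$. If $0<\varepsilon<1$ and $\kappa\le\varepsilon^2/2$, then $P(N\ge n)\le8e^{-(1-\varepsilon)\kappa\sqrt n}$ for all $n\ge1$.*

*(b) For all integers $1\le n\le m$ there are $s_1,\dots,s_m>0$ with sum $s+1$ such that*
$$P(N=n)\ge c\,n^{-3}e^{-\kappa\sqrt n}\Big(1-\frac n{m+1}\Big)^{\kappa\sqrt m}.$$

**Proof.** (a) We have $P(N=0)\ge\mathbb Ee^{-s\Lambda}$. Restricting the expectation to $|\xi|\le s^{-1/2}$ gives the first bound.

Next, $\mathbb E(N|\Lambda)\le\Lambda s$. On the event $\Lambda s\le(1-\varepsilon)n$, Chernoff's inequality gives $P(N\ge n|\Lambda)\le e^{-\varepsilon^2n/2}\le e^{-\kappa\sqrt n}$. On its complement, $\pi|\xi|>(1-\varepsilon)\kappa\sqrt n-\pi/2$. It remains to use $P(\pi|\xi|>t)\le(4/\pi)e^{-t}$ and $(4/\pi)e^{\pi/2}<7$.

(b) Put $v=n/(m+1)$, $L=-\log(1-v)$, $y=mL$ and $s'=\min(s,y)$. Then
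$$\tfrac12\le y\le \frac{mn}{m+1-n}\le n^2.$$
Take $s_2=\dots=s_m=s'/m$, and let $s_1\ge1$ complete the sum to $s+1$. Given $\Lambda$, the first trial succeeds with probability at least $1-e^{-1/8}$.

Represent the other trials by independent exponential clocks of mean $m$, inspected at time $\Lambda s'$. The number of clocks which have rung by time $y$ is $\mathrm{Bin}(m-1,v)$. Its mode is $n-1$, and by Markov's inequality it is below $2n$ with probability at least $1/2$. So it equals $n-1$ with probability at least $1/(4n)$. With conditional probability at least $1/e$, no further clock rings by time $y+1$. Therefore
$$P(N=n)\ge cn^{-1}P(y\le\Lambda s'\le y+1).$$
The density of $\Lambda$ is at least $\lambda^{-1/2}e^{-\pi\sqrt{2\lambda}}$ for $\lambda>1/8$, and $[y/s',(y+1)/s']\subseteq[1,y/s+3]$. Thus the last probability is at least
$$c\,(s'(y+1))^{-1/2}e^{-\kappa\sqrt y}\ge cn^{-2}e^{-\kappa\sqrt y}.$$
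Finally, $\sqrt L\le\sqrt v+L$. This is clear for $L\ge1$, and follows from $L-v\le L^2/2$ for $L<1$. Hence $\sqrt y\le\sqrt n+\sqrt m\,L$, which gives the claim. □

### 3.2. Polynomial Estimates

For integers $1\le\ell<m$ define
$$B(m,\ell)=4\sum_{i=1}^{\ell}\log\frac{m+i}{m-i},\qquad B(\infty,\ell)=0.\tag{3}$$
If $\ell\to\infty$ and $\ell/m\to0$, then $B(m,\ell)=(1+o(1))4\ell^2/m$.

**Lemma 3.** *(a) Every real polynomial $p$ of degree at most $\ell<m$ satisfies*
$$p(0)^2\le\frac{(\ell+1)^2}{m}\,e^{B(m,\ell)/4}\sum_{n=1}^mp(n)^2.$$
*(b) Some real polynomial $p$ of degree $\ell$ has $p(0)=1$ and $|p(n)|\le\sqrt m\,e^{-B(m,\ell)/8}$ for $n=1,\dots,m$.*

**Proof.** Put $\beta_j=\prod_{i=1}^j\frac{m+i}{m-i}$. The Hahn polynomials $H_j(n)={}_3F_2(-j,j+1,1-n;1,1-m;1)$, $0\le j<m$, are orthogonal on $\{1,\dots,m\}$, and $\sum_nH_j(n)^2=m\beta_j/(2j+1)$ (Reference [15], Section 9.5). The Chu–Vandermonde identity gives $H_j(0)=\beta_j$.

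For (a), expand $p$ in this basis, apply the Cauchy–Schwarz inequality, and use $\sum_{j\le\ell}(2j+1)\beta_j\le(\ell+1)^2\beta_\ell$. For (b), take $p=H_\ell/\beta_\ell$. □

Write $\mathrm{ch}_r(x)=\sum_{j=0}^rx^{2j}/(2j)!$, so that $1\le \mathrm{ch}_r(x)\le e^{|x|}$. Part (a) of the next lemma is classical. Part (b) uses a Meixner–Pollaczek generating function, as does Reference [13]. Its error is bounded by a polynomial, which will let us make approximations one-sided.

**Lemma 4.** *(a) Fix $\varepsilon>0$. For $|\omega|\le\Omega$ there is a polynomial of degree at most $(1+\varepsilon)\Omega$ which is within $Ce^{-c\Omega}$ of $e^{i\omega x}$ on $[-1,1]$.*

*(b) Let $r$ be large, let $0\le M\le r/10$ be an integer, and let $K\ge1$. For $|\omega|\le(2/\pi)\log K$ there is a polynomial $A$ of degree at most $M$ with*
$$|A(x)-e^{i\omega x}|\le\big(4Ke^{-M/K}+e^{-r/4}\big)\,\mathrm{ch}_r(x),\qquad x\in\mathbb R.$$
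*In both parts the coefficients are continuous in $\omega$.*

**Proof.** (a) By a shift of contour, the $j$th Fourier coefficient of $e^{i\omega\cos\theta}$ has modulus at most $e^{\Omega\sinh y-|j|y}$ for every $y>0$. Choose $y$ with $\sinh y<(1+\varepsilon)y$ and truncate the Chebyshev series.

(b) Expand
$$\Big(\frac{1+z}{1-z}\Big)^{2ix/\pi}=\sum_{j\ge0}P_j(x)z^j,$$
where $P_j$ is a polynomial of degree at most $j$. On $|z|=\rho<1$ the left side has modulus at most $\exp(\frac4\pi|x|\arctan\rho)$. Cauchy's estimate gives
$$|P_j(x)|\le e^{|x|}\quad\text{and}\quad|P_j(x)|\le\rho^{-j}e^{4\rho|x|/\pi}.\tag{4}$$
At $z=\tanh(\pi\omega/4)$ the series equals $e^{i\omega x}$, and $|z|\le1-1/K$. Let $A$ be its partial sum over $j\le M$.

For $|x|\le r$, the first bound in (4) gives an error of at most $Ke^{-M/K}e^{|x|}$. In this range $\cosh x-\mathrm{ch}_r(x)\le4^{-r-1}e^{2|x|}\le e^{|x|}/4$, so $e^{|x|}\le4\,\mathrm{ch}_r(x)$.

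For $|x|>r$, the second bound with $\rho=r/(2|x|)$ gives an error of at most $(M+2)2^Me^{2r/\pi}(|x|/r)^M$. The term of $\mathrm{ch}_r$ of degree $r$ or $r-1$ is at least $(|x|/r)^Mr^r/r!$. The ratio of these quantities is at most $e^{-r/4}$ for large $r$, because $\frac1{10}\log2+\frac2\pi-1<-\frac14$. □

We also need a fast decreasing polynomial, in the sense of Reference [16], with an explicit constant in its degree.

**Lemma 5.** *Fix $\varepsilon>0$. For large $a$ there is an even real polynomial $W$ of degree at most $(1+\varepsilon)\frac2\pi a\log a$ with $W(0)=1$ and $|W(x)|\le Ce^{-a|x|}$ on $[-1,1]$.*

**Proof.** Fix $0<\theta<\pi/2$ and let $U(x)=\int_{\mathbb R}e^{-\cosh v}e^{iaxv/\theta}dv$. Moving the contour to $\mathrm{Im}\,v=\pm\theta$ shows that $|U(x)|\le Ce^{-a|x|}$. The range $|v|>\log(2a)$ contributes at most $2e^{-a}$ to the original integral.

In the remaining range apply Lemma 4(a) with $\varepsilon/2$ and $\Omega=a\log(2a)/\theta$. For large $a$ this changes the integral by at most $e^{-a}$ on $[-1,1]$. Take the real even part and divide by its value at zero, which tends to $\int e^{-\cosh v}dv>0$. The degree bound holds when $\theta$ is close to $\pi/2$. □

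**Lemma 6.** *Let $u>0$ and $\Omega=2\sqrt u+2$. There is a real even function $F(x)=\int_{-\Omega}^\Omega\varphi(\omega)e^{i\omega x}d\omega$ with $|\varphi|\le1/2$, $F(0)=1$ and $|F(\sqrt n)|\le e^{-u/2}$ for all integers $n\ge1$.*

**Proof.** Let $G(z)=\sum_j(z)_j(-u)^j/(j!)^2$, where $(z)_j$ is the rising factorial. Kummer's transformation gives $G(n)=e^{-u}L_{n-1}(u)$. The Laguerre polynomials satisfy $|L_{n-1}(u)|\le e^{u/2}$ (Reference [17], formula (7.21.3)), so $|G(n)|\le e^{-u/2}$.

For real $z>0$, $G(z)$ is the expectation of the Bessel function of order zero at $2\sqrt{u\Gamma}$, where $\Gamma$ has the gamma distribution with shape $z$. Hence $|G(z)|\le1$.

For complex $z$ and $0<\theta<1$ we have $(|z|)_j/j!\le\theta^{-j}(1-\theta)^{-|z|}$, so $|G(z)|\le e^{u/\theta}(1-\theta)^{-|z|}$. Taking $\theta=\sqrt{u/|z|}$ for large $|z|$ shows that $G(x^2)$ has exponential type at most $2\sqrt u$.

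Thus $F(x)=G(x^2)(\sin x/x)^2$ has type at most $\Omega$, is bounded on $\mathbb R$, and satisfies $\int|F|\le\pi$. The Paley–Wiener theorem gives the representation. □

## 4. Main Results: Stopping of Information-Based Criteria in Generative Tree Model

### 4.1. Generative Tree Model

Take a finite tree with root $0$ and other vertices $V$. A GTM is given by
$$X_0=Y,\qquad X_v=X_{\mathrm{pa}(v)}+\sigma_vZ_v\quad(v\in V),$$
where $\mathrm{pa}(v)$ is the parent of $v$, $\sigma_v>0$, and the $Z_v$ are standard normal, independent of each other and of $Y$. The children of the root are called *active*. They form the Markov blanket of $Y$.

The *strength* of $v$ is $s_v=1/\mathrm{Var}(X_v|Y)$. It strictly decreases along every branch. The sum of the active strengths is the squared Mahalanobis distance $\Delta^2$ between the classes. After rescaling the predictors, the model $\mathcal M_{k,\gamma}$ of Reference [1] has active strengths $1,\gamma^2,\dots,\gamma^{2k}$ and one inactive variable $X_1^{(1)}$, a child of $X_1$ of strength $1/2$.

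Interaction informations correspond in general to a signed measure. In a GTM they are, up to an alternating sign, integrated inclusion probabilities of a random set. The Poisson construction below is the one familiar from random interlacements [18].

**Theorem 1.** *For every GTM and $\lambda>0$ there is a random set $R\subseteq V$, with law $P_\lambda$, such that $P_\lambda(v\in R)=1-e^{-\lambda s_v}$, the set $R\cup\{0\}$ is connected, and the parts of $R$ in different branches at the root are independent. For $j\notin S$ and every criterion (1),*
$$I(X_j,Y|X_S)=\int P_\lambda(j\in R,\ R\cap S=\emptyset)\,\nu(d\lambda),\tag{5}$$
$$J(j|S)=\int\mathbb E_\lambda\big[\mathbf 1\{j\in R\}\,q_{|S|}(|R\cap S|)\big]\,\nu(d\lambda).\tag{6}$$

**Proof.** Let $\Sigma=\mathrm{Cov}(X_V|Y)$ and $\Delta_T^2=\mathbf 1^\top\Sigma_T^{-1}\mathbf 1$. With $x_0=0$, we have
$$x^\top\Sigma^{-1}x=\sum_{v\in V}(x_v-x_{\mathrm{pa}(v)})^2/\sigma_v^2.$$
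By the Schur complement formula, $\Delta_T^2$ is the minimum of this form subject to $x_T=\mathbf 1$. It is therefore the effective conductance between the root and $T$ in the network with edge conductances $\sigma_v^{-2}$. This equals the total conductance at the root, namely $\Delta^2$, times the probability that the network random walk from the root visits $T$ before returning (Reference [19], Chapter 2).

Let $R$ consist of the vertices of $V$ visited by a Poisson$(\lambda\Delta^2)$ number of independent excursions from the root. Then $P_\lambda(R\cap T=\emptyset)=e^{-\lambda\Delta_T^2}$. Each excursion stays in one branch, so Poisson thinning gives the independence. By (2) and Lemma 1,
$$I(X_T,Y)=\int P_\lambda(R\cap T\ne\emptyset)\,\nu(d\lambda).$$
The chain rule gives (5). Inclusion–exclusion gives $II_T=(-1)^{|T|+1}\int P_\lambda(T\subseteq R)\,\nu(d\lambda)$, and substitution in (1) gives (6). □

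In particular, $\mathrm{CIFE}\le \mathrm{CMI}\le \mathrm{JMI}$ in every GTM.

### 4.2. Behavior of Conservative Criteria

We call $J$ *$k$-conservative* if, in every GTM, $J(j|S)\le0$ whenever $|S|\le k$ and $I(X_j,Y|X_S)=0$. For $k=\infty$ we simply say *conservative*.

**Lemma 7.** *The following are equivalent:*

*(i) $J$ is $k$-conservative;*

*(ii) $J(j|S)\le I(X_j,Y|X_S)$ in every GTM whenever $|S|\le k$;*

*(iii) $q_l(n)\le0$ for all integers $1\le n\le l\le k$.*

**Proof.** By (5) and (6), (iii) implies (ii), and (ii) clearly implies (i). Assume (i). Let $S=\{1,\dots,l\}$ consist of active vertices and let $j$ be a child of vertex 1, so that its CMI is zero. Let $s_1,\dots,s_n,s_j\to\infty$ and $s_{n+1},\dots,s_l\to0$. Dominated convergence in (6) gives $J(j|S)\to q_l(n)\log2$, so $q_l(n)\le0$. □

Define the *threshold* $D_k(J)$ as the supremum of those $s$ for which selection with budget $k$ returns the Markov blanket in every GTM with at most $k+1$ active predictors and $\Delta^2\le s$. For an unlimited budget, define the *worst-case loss*
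$$\mathcal L(J)=\sup_{\text{all GTMs}}\big[I(X_V,Y)-I(X_{\hat S},Y)\big].$$

**Theorem 2.** *Let $J$ be $k$-conservative. In every GTM, selection with budget $k$ chooses active predictors in order of decreasing strength, as CMI does, until it stops. With $N$ as in Section 3.1,*
$$D_k(J)=\inf\Big\{\sum_{i=1}^ls_i:\ 1\le l\le k,\ s_1,\dots,s_l>0,\ \mathbb Eq_l(N)<0\Big\}.\tag{7}$$
*The Markov blanket is also recovered when $\Delta^2=D_k(J)$ and at most $k+1$ predictors are active. If $k=\infty$, then*
$$\mathcal L(J)=\log2-f(D_\infty(J)).\tag{8}$$

**Proof.** Suppose that $S$ consists of $l\le k$ active vertices with strengths $s_1,\dots,s_l$. Their descendants have zero CMI, and so have nonpositive scores. Any other candidate $j$ lies in a branch disjoint from $S$. By (6) its score is $g(s_j)$, where
$$g(a)=\int(1-e^{-\lambda a})Q(\lambda)\,\nu(d\lambda),\qquad Q(\lambda)=\mathbb E[q_l(N)|\Lambda=\lambda].$$
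We have $g(0)=0$ and $8g'(a)=\mathbb E[e^{-a\Lambda}Q(\Lambda)]$. In particular $8g'(0)=\mathbb Eq_l(N)$. By Lemma 7,
$$e^{\lambda\sum s_i}Q(\lambda)=1-\sum_{\emptyset\ne T\subseteq S}|q_l(|T|)|\prod_{i\in T}(e^{\lambda s_i}-1).$$
So either $Q>0$ everywhere, or $Q$ changes sign once, from positive to negative, at some $\lambda_0$. In the first case $g'>0$. In the second, $e^{a\lambda_0}g'(a)$ is strictly increasing, because $(\lambda_0-\lambda)Q(\lambda)>0$ for $\lambda\neq\lambda_0$.

In both cases, once $g$ is positive it is strictly increasing from that point on. A positive maximal score is therefore attained exactly at the strongest candidates outside the branches of $S$, and these are active. Induction proves the first assertion. The same argument applies to CMI, for which $Q>0$.

Let $D^*$ be the infimum in (7). If $\mathbb Eq_l(N)\ge0$, then $g>0$ on $(0,\infty)$. Hence the stopping rule can leave an active variable unselected only if $\sum_{i\in\hat S}s_i\ge D^*$. In that event $\Delta^2>D^*$, and the loss is at most $\log2-f(D^*)$.

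Conversely, suppose that $\mathbb Eq_l(N)<0$. Then $g(a)<0$ for all sufficiently small $a<\min s_i$. Take a star with strengths $s_1,\dots,s_l$ and additional leaves of strength $a$. None of the additional leaves is selected. One such leaf, with $a\to0$, gives $D_k(J)\le\sum s_i$. For $k=\infty$, letting their number grow gives $\mathcal L(J)\ge\log2-f(\sum s_i)$. □

### 4.3. Behavior of CIFE and of Longer Truncations

Let $J_r$ be the criterion (1) with all weights equal to 1, so that $J_1$ is CIFE. Its polynomial is $q(n)=(-1)^r\binom{n-1}r$ for $n\ge1$. Thus $J_r$ is conservative exactly when $r$ is odd.

**Theorem 3.** *For odd $r$, the threshold $D_\infty(J_r)$ is the unique positive root of*
$$\Psi_r(s)=\sum_{m=0}^r\frac{(-s)^m\,\mathbb E\Lambda^m}{m!}.$$
*In particular, $D_\infty(\mathrm{CIFE})=4$ and $\mathcal L(\mathrm{CIFE})=\log 2-f(4)$. As $r\to\infty$ through odd values,*
$$D_\infty(J_r)\sim\frac{\pi^2e}{2r}\qquad\text{and}\qquad\mathcal L(J_r)\to\log2 .$$

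**Proof.** Put $s=\sum s_i$. Given $\Lambda$, the count $N$ is stochastically dominated by a Poisson$(\Lambda s)$ variable. Since $q$ is nonincreasing on the nonnegative integers, $\mathbb Eq(N)\ge\Psi_r(s)$. For $l$ equal strengths $s/l$, dominated convergence gives
$$\mathbb Eq(N)=\sum_{m\le r}(-1)^m\binom lm\mathbb E(1-e^{-\Lambda s/l})^m\longrightarrow\Psi_r(s)\qquad(l\to\infty).$$
Taylor polynomials of $e^{-x}$ of even degree are positive, so $\Psi_r$ strictly decreases from 1 to $-\infty$. The first assertion follows from (7). As $\mathbb E\xi^2=1/4$, we have $\Psi_1(s)=1-s/4$.

Now fix $\alpha>0$ and put $s=\alpha/r$. The integral form of Taylor's remainder and Jensen's inequality give
$$\frac{s^{r+1}\,\mathbb E[\Lambda^{r+1}e^{-\Lambda s/(r+2)}]}{(r+1)!}\le\mathbb Ee^{-\Lambda s}-\Psi_r(s)\le\frac{s^{r+1}\,\mathbb E\Lambda^{r+1}}{(r+1)!}.$$
On the right, $\Lambda\le(|\xi|+\frac12)^2/2$ yields $\mathbb E\Lambda^{r+1}\le C(2\pi^2)^{-r}(2r+2)!$. On the left, restriction to $2r/\pi\le|\xi|\le2r/\pi+1$ bounds the expectation below by $c(2r^2/\pi^2)^{r+1}e^{-2r}$.

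By Stirling's formula, the $r$th root of the middle expression tends to $2\alpha/(\pi^2e)$. Also $\mathbb Ee^{-\Lambda s}\to1$. So $\Psi_r(\alpha/r)$ tends to 1 if $\alpha<\pi^2e/2$, and to $-\infty$ if $\alpha>\pi^2e/2$. The statements about the loss follow from (8). □

The thresholds for $r=1,3,5$ are $4$, approximately $3.18$, and approximately $2.28$. Unless it recovers the whole Markov blanket, CIFE collects at least $f(4)$ nats, about 0.486 bit, before it stops.

**Remark 1.** In $\mathcal M_{k,\gamma}$ with $\gamma<1$ we have $\Delta^2<1/(1-\gamma^2)$. Hence CIFE selects correctly for every $k$ when $\gamma\le\sqrt3/2$. Reference [1] inferred from plots that the order is correct for all $\gamma<1$, but some restriction on $\gamma$ is needed. For $\gamma=1$ and $S=\{1,\dots,k\}$, formula (6) gives $X_{k+1}$ and $X_1^{(1)}$ the respective scores
$$f(1)-k\int(1-e^{-\lambda})^2d\nu\qquad\text{and}\qquad-(k-1)\int(1-e^{-\lambda})(1-e^{-\lambda/2})\,d\nu .$$
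The second is strictly larger for large $k$. For such a fixed $k$, continuity preserves the inequality for $\gamma<1$ close to 1.

### 4.4. Behavior of Optimally Weighted Criteria

Let $D(k,r)$ be the supremum of $D_k(J)$ over all $k$-conservative criteria of order $r$. For $r\ge k$ it is infinite, since CMI itself is then available.

**Theorem 4.** *As $r\to\infty$, uniformly in $r<k\le\infty$,*
$$D(k,r)\sim\frac14\Big(\sqrt{B(k,r)}+\sqrt{B(k,r)+8\sqrt2\log r}\Big)^2,\tag{9}$$
*where $B$ is defined in (3). In particular:*

- *$D(k,r)\sim2\sqrt2\log r$ if $k=\infty$ or $r^2=o(k\log r)$;*
- *$D(k,r)\sim4r^2/k$ if $k\log r=o(r^2)$ and $r=o(k)$;*
- *$D(k,r)\sim4k[(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)]$ if $r/k\to\rho\in(0,1]$.*

*The rate (9) is attained by weights which are the same at every step.*

**Proof.** The right side of (9) is the positive solution $d$ of
$$d=\sqrt{B(k,r)\,d}+2\sqrt2\log r.$$
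Passing to subsequences, we may assume that $r/k\to\rho\in[0,1]$. Fix $0<\eta\le1/2$. We show that $(1-\eta)d\le D(k,r)\le(1+\eta)d+1$ for large $r$. For this purpose $d$ may be replaced by an asymptotically equivalent quantity. Throughout, $\kappa=\pi\sqrt{2/s}$.

*Step 1: reduction to polynomials.* Suppose that $q$ has degree at most $r$, that $q(0)=1$, and that $q(n)\le0$ for integers $1\le n\le k$. Use $q_l=q$ at every step. By Lemma 7 and (7), we have $D(k,r)\ge s$ provided that
$$\sum_{n\ge1}|q(n)|P(N=n)\le P(N=0)\quad\text{whenever } l\le k\text{ and }\sum_{i\le l}s_i\le s.\tag{10}$$

In the other direction, suppose that $J$ is $k$-conservative, $s\ge1$ and $D_k(J)>s+1$. Let $m\le k$ be finite. For the strengths in Lemma 2(b), formula (7) gives $\mathbb Eq_m(N)\ge0$. Hence $|q_m(n)|P(N=n)\le P(N=0)\le e^{-s/8}$, and so
$$|q_m(n)|\Big(1-\frac n{m+1}\Big)^{\kappa\sqrt m}\le Cn^3e^{-s/8+\kappa\sqrt n},\qquad n=1,\dots,m.\tag{11}$$

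*Step 2: the case $\rho>0$.* Here we may take $d=B(k,r)$, which is of order $k$.

Let $p$ be given by Lemma 3(b) with $m=k$ and $\ell=r$. Put $\zeta=\sqrt k\,e^{-d/8}$ and $q=(p-\zeta)/(1-\zeta)$. Then $-3\zeta\le q(n)\le0$ for $1\le n\le k$. The first bound of Lemma 2(a) gives (10) for $s=(1-\eta)d$.

For $s=(1+\eta)d$ we have $\kappa\sqrt k=O(1)$. If $D_k(J)>s+1$, then (11) gives $|q_k(n)|\le k^{O(1)}e^{-s/8}$. Lemma 3(a) yields $1\le k^{O(1)}e^{-\eta d/4}$, which is false for large $r$.

In the remaining steps $\rho=0$. We may then define $d$ by
$$\sqrt d=\frac{2r}{\sqrt k}+\frac{2\sqrt2\log r}{\sqrt d}.\tag{12}$$
In particular, $2\sqrt2\log r\le d=o(r)$.

*Step 3: construction of the weights for $\rho=0$.* Put $s=(1-\eta)d$, so that $\log r\le s=o(r)$. Choose $0<\varepsilon\le1/10$ with $(1-2\varepsilon)^2>(1+\varepsilon)(1-\eta)$. Take $F$ from Lemma 6 with $u=(1+\varepsilon)s/4$, so that $\Omega=\sqrt{(1+\varepsilon)s}+2$. Set
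$$b=(1-2\varepsilon)\kappa,\qquad M=\lfloor\varepsilon r\rfloor,\qquad K=\frac M{2s},$$
$$\Omega_1=(1-2\varepsilon)\frac{2r}{\sqrt k},\qquad\Omega_2=\frac{2b}\pi\log K.$$
Then $K\to\infty$ and $\log K=\log r-O(\log s)$. By (12) and $s\le d$,
$$\Omega_1+\Omega_2=(1-2\varepsilon)\Big(\frac{2r}{\sqrt k}+\frac{2\sqrt2\log r}{\sqrt s}\Big)-o(1)\ge\Omega$$
for large $r$.

Split each $\omega\in[-\Omega,\Omega]$ as $\omega_1+\omega_2$, where $\omega_i=\omega\Omega_i/(\Omega_1+\Omega_2)$. We approximate the two factors of $e^{i\omega x}$ separately.

- Lemma 4(a), in the variable $x/\sqrt k$, approximates $e^{i\omega_1x}$ on $|x|\le\sqrt k$. The degree is at most $2(1-\varepsilon)r$, and the error is at most $Ce^{-cr}\le e^{-s}$. If $k=\infty$, then $\omega_1=0$ and we use the constant 1.
- Lemma 4(b), in the variable $bx$, approximates $e^{i\omega_2x}$. The degree is at most $\varepsilon r$, and the error is at most $(4Ke^{-2s}+e^{-r/4})\mathrm{ch}_r(bx)\le e^{-s}\mathrm{ch}_r(bx)$. Here we used $8K\le r\le e^s$ and $s=o(r)$.

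The product has degree at most $2r$ and is within $3e^{-s}\mathrm{ch}_r(bx)$ of $e^{i\omega x}$. Integrate it against $\varphi(\omega)$ and take the real even part. This gives a real polynomial $p$ of degree at most $r$ with
$$|p(x^2)-F(x)|\le3\Omega e^{-s}\,\mathrm{ch}_r(bx),\qquad|x|\le\sqrt k.$$

Put $\zeta=2e^{-(1+\varepsilon)s/8}$. For large $r$, Lemma 6 now gives $p(0)\ge1-\zeta$ and $|p(n)|\le\zeta\,\mathrm{ch}_r(b\sqrt n)$ for integers $1\le n\le k$. Define
$$q(n)=\frac{p(n)-\zeta\,\mathrm{ch}_r(b\sqrt n)}{p(0)-\zeta}.$$
This is a polynomial in $n$ of degree at most $r$. It satisfies $q(0)=1$ and $-3\zeta e^{b\sqrt n}\le q(n)\le0$ for integers $1\le n\le k$. By Lemma 2(a), the left side of (10) is at most
$$24\zeta\sum_{n\ge1}e^{-\varepsilon\kappa\sqrt n}\le Cs\,e^{-(1+\varepsilon)s/8},$$
while the right side is at least $cs^{-1/2}e^{-s/8}$. Thus (10) holds for large $r$.

*Step 4: optimality for $\rho=0$.* Put $s=(1+\eta)d$ and choose $\varepsilon>0$ with $(1+\varepsilon)^4<1+\eta$. Suppose that some $k$-conservative criterion of order $r$ has $D_k(J)>s+1$.

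Let $m=\min(k,r^2)$ and $a=(1+\varepsilon)\kappa\sqrt m$. Since $s=o(m)$, we have $a\to\infty$. Since $\kappa\to0$, we have $a\le r$ for large $r$. With $W$ from Lemma 5, consider the polynomial
$$p(n)=q_m(n)\Big(1-\frac n{m+1}\Big)^{\lceil\kappa\sqrt m\rceil}W\big(\sqrt{n/m}\big).$$
It has $p(0)=1$. By (11), $|p(n)|\le Cn^3e^{-s/8-\varepsilon\kappa\sqrt n}$ for $n=1,\dots,m$. Consequently
$$\sum_{n=1}^mp(n)^2\le C\kappa^{-14}e^{-s/4}\le Cs^7e^{-s/4}.$$

The degree of $p$ is at most $\ell=r+\lceil\kappa\sqrt m\rceil+\lceil(1+\varepsilon)\pi^{-1}a\log r\rceil$. Using $r/\sqrt m\le r/\sqrt k+1$, $s\ge d$ and (12), we get
$$\frac{2\ell}{\sqrt m}\le\frac{2r}{\sqrt k}+(1+\varepsilon)^2\frac{2\sqrt2\log r}{\sqrt s}+3\le(1+\varepsilon)^2\sqrt d+3.$$
Therefore $\ell/m\to0$, $(\ell+1)^2/m=O(s)$, and $B(m,\ell)\le((1+\varepsilon)^4+o(1))d$. Lemma 3(a) gives
$$1\le Cs^8\exp\Big(\frac d4\big[(1+\varepsilon)^4-(1+\eta)+o(1)\big]\Big)\longrightarrow0,$$
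a contradiction. This proves (9). The three special cases follow by estimating the sum (3). □

**Corollary 1.** *Over conservative criteria of order $r$,*
$$\inf_J\mathcal L(J)=r^{-\sqrt2/4+o(1)}\qquad(r\to\infty).$$
*Equivalently, the least order of a conservative criterion which loses at most $\delta$ nats in every GTM is $\delta^{-2\sqrt2+o(1)}$ as $\delta\to0$.*

**Proof.** The support of $\nu$ begins at $1/8$, so $\log2-f(s)=\int e^{-\lambda s}\nu(d\lambda)=e^{-s/8+o(s)}$. Apply (8) and Theorem 4 with $k=\infty$. □

## 5. Conclusions

In gaussian trees with a balanced binary root, a conservative criterion can err only by stopping too soon. CIFE never does so for $\Delta^2\le4$, and it can do so as soon as a larger distance is allowed. Long unweighted truncations of odd order lose almost all information in the worst case. Optimal conservative weights reduce the worst-case loss to $r^{-\sqrt2/4+o(1)}$, uniformly over the size, shape and noise levels of the tree.

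The optimality statements concern conservative criteria of the form (1). They do not cover nonlinear criteria, or linear ones which may give a redundant variable a positive score. The weights of Theorem 4 were chosen for population values, and their effect on estimation error has not been studied here.
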